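# The Price of Misspecification in Large-Scale Multiclass Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Demirkaya, Feng, Basu and Lv proposed the criteria HGBIC$_{p,\zeta}$ for high-dimensional misspecified models and asked about their optimality. We study this question for multinomial logistic working models with a fixed number $K$ of classes, each with probability bounded below, and no assumption on the form of the true regression function. For Gaussian or log-concave covariates and signal strength at most $R$, the largest covariance contrast of a noise covariate has the exact order

$$R^{\alpha_K},\qquad \alpha_K=\frac{2^{K-2}-1}{2^{K-1}-1}=0,\ \frac13,\ \frac37,\ \frac7{15},\ \dots\quad(K=2,3,4,5,\dots).$$

We then take independent Gaussian covariates, an oracle model of bounded size, $\log n\ll\log p\ll n$, $K\ge3$, and $R$ large but fixed. The smallest factor $\zeta$ that guarantees consistency has order $R^{\alpha_K}$, so no universal factor exists. Moreover, in the worst case every selection method needs each active covariate to reduce the Kullback–Leibler divergence by order $R^{\alpha_K}(\log p)/n$. HGBIC$_{p,\zeta}$ with $\zeta\asymp R^{\alpha_K}$ attains this bound. Under correct specification, order $(\log p)/n$ suffices.

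*Running title*: The Price of Misspecification

## 1 Introduction

A classification study with many covariates usually ends with a choice among sparse models, none of which is exactly true. Information criteria make this choice by charging a penalty for each covariate. It is therefore important to know how much a wrong likelihood can raise the necessary penalty, and whether some other method could avoid the resulting loss of power.

For correctly specified models the penalty is well understood. The AIC [1] and BIC [14] are too liberal when the dimensionality $p$ is large, and a penalty of about $2\log p$ per covariate restores consistency; see [5, 8, 2]. Under misspecification, the information equality fails [16] and likelihood ratios become weighted chi-square variables [10]. The weights are eigenvalues of a covariance contrast matrix. This matrix enters the criteria of [13] and the pseudolikelihood penalty of [9]. For misspecified binary regression, [12] proved consistency with penalties of larger order than $\log p$.

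Demirkaya, Feng, Basu and Lv [7] combined a $\log p$ penalty with a contrast correction, and multiplied both by a factor $\zeta$. Factors between 1 and 2 worked well in their multiple index example, and $\zeta=1$ worked well in their logistic example. They left optimality open. There is reason to expect a constant factor to suffice for binary responses. Chardon, Lerasle and Mourtada [4] showed that, for Gaussian and other regular designs, arbitrary misspecification multiplies the dimension term in the excess risk of logistic regression by at most a power of the logarithm of the signal strength. We show that this protection ends at two classes.

An example indicates why. Take three classes with fitted logits

$$\theta_0=0,\qquad \theta_1=N(x_1-c_1),\qquad \theta_2=N^3(x_2-c_2),$$

where $N$ is large. The fitted model is uncertain about class 2 only in a band of width $N^{-3}$. This band has a kink of angle about $N^{-2}$. The kink allows us to randomize the true labels over a width $N^{-2}$ without changing the probability or the covariate mean of class 2. The moments of the other two classes change by order $N^{-2}$, and their common boundary can absorb a change of exactly this order. The best working model is then unchanged, but the variance of a noise score is inflated by a factor of order $N$, the cube root of the signal strength.

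We make three contributions. First, we determine the worst-case order of the contrast for every $K$. To our knowledge, neither the exponents $\alpha_K$ nor the unboundedness for $K\ge3$ has appeared before. Second, we deduce the order of the smallest safe factor $\zeta$. Third, we prove a lower bound for all selection methods, which shows that this factor is the price of misspecification itself.

Section 2 gives the setup and Section 3 the main results. Section 4 constructs the least favorable examples, and Section 5 discusses their scope. The proofs are in Appendix A and the supporting lemmas in Appendix B.

## 2 Multiclass model selection with misspecification

### 2.1 Model misspecification

We observe $n$ independent copies of $(x,Y)\in\mathbb R^p\times\{0,\dots,m\}$, where $m=K-1$. Put $z=(1,x^T)^T$. The working model has parameter $\beta\in\mathbb R^{m\times(p+1)}$, logits $\theta_0=0$ and $(\theta_1,\dots,\theta_m)^T=\beta z$, and class probabilities

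$$\mu_k=e^{\theta_k}\Big/\sum_{l=0}^m e^{\theta_l}.$$

Let $\ell_n(\beta)$ be the quasi-log-likelihood and $L(\beta)=-n^{-1}E\ell_n(\beta)$. Up to a constant, $L$ is the Kullback–Leibler (KL) divergence of the working model from the truth. Denote its minimizer by $\beta_0$. Unless stated otherwise, $\theta$ and $\mu$ are evaluated at $\beta_0$, which is characterized by

$$E[(1\{Y=k\}-\mu_k)z]=0,\qquad k=0,\dots,m. \tag{1}$$

The oracle working model $\mathfrak M_0$ is the set of covariates whose columns in $\beta_0$ are nonzero. The contribution of its weakest member is

$$\Delta=\min_{j\in\mathfrak M_0}\ \inf_{\beta:\,\beta_{\cdot j}=0}\{L(\beta)-L(\beta_0)\}.$$

Let $r=(1\{Y=k\}-\mu_k)_{k=1}^m$ and $\Sigma(\theta)=(\mu_k1\{k=l\}-\mu_k\mu_l)_{k,l=1}^m$. Define

$$A=E[\Sigma(\theta)\otimes zz^T],\quad B=E[rr^T\otimes zz^T],\quad \bar A=E\,\Sigma(\theta),\quad \bar B=E[rr^T].$$

The covariance contrast matrix is $H=A^{-1}B$. A standardized covariate that is independent of the response and the other covariates contributes the diagonal block $\bar A^{-1}\bar B$. Our central quantity is the *noise contrast*

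$$\Lambda=\lambda_{\max}(\bar A^{-1}\bar B),$$

which equals 1 under correct specification.

### 2.2 The information criterion

Every candidate model $\mathfrak M\subset\{1,\dots,p\}$ is fitted with intercepts. Let $\widehat\beta_{\mathfrak M}$ maximize $\ell_n$ in this model. Let $\widehat H_{\mathfrak M}=\widehat A_{\mathfrak M}^{-1}\widehat B_{\mathfrak M}$, where the two factors are the sample versions at $\widehat\beta_{\mathfrak M}$ of the corresponding blocks of $A$ and $B$. With $p^*=pn^{1/2}$, the criterion in equation (28) of [7] reads

$$\mathrm{HGBIC}_{p,\zeta}(\mathfrak M)=-2\ell_n(\widehat\beta_{\mathfrak M})+\zeta\left[2(\log p^*)|\mathfrak M|+\operatorname{tr}\widehat H_{\mathfrak M}-\log|\widehat H_{\mathfrak M}|\right]. \tag{2}$$

We set it to $+\infty$ when it is undefined. Let $\widehat{\mathfrak M}_\zeta$ minimize (2) over all models with at most $D$ covariates.

The theory in [7] concerns scalar natural parameters, and (2) is its direct multinomial version. Counting parameters instead of covariates would multiply the leading penalty by $K-1$, which changes none of the orders below.

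## 3 Asymptotic limits of HGBIC$_{p,\zeta}$

### 3.1 Technical conditions

Fix $K\ge2$, $\gamma\in(0,1/K]$, $R\ge1$ and an integer $d_0$. The law of $(x,Y)$ may depend on $n$.

**Condition 1.** *The minimizer $\beta_0$ exists, $\min_kP(Y=k)\ge\gamma$, and the signal strength $\max_{j,k}\mathrm{sd}(\theta_j-\theta_k)$ is at most $R$.*

**Condition 2.** *We have $x\sim N(0,I_p)$ and $|\mathfrak M_0|\le d_0$.*

**Condition 3.** *We have $D>d_0$, $\log n=o(\log p)$ and $D\log p=o(n)$.*

The design in Condition 2 is the one simulated in [7]. Only the KL projection is assumed to be sparse. The true class probabilities may depend on all $p$ covariates.

### 3.2 Worst-case order of the covariance contrast

**Theorem 1.** *Let $\alpha_K=(2^{K-2}-1)/(2^{K-1}-1)$. There are positive constants $C_1=C_1(K,\gamma)$ and $c_*=c_*(K)$ such that the following hold for every $R\ge1$.*

*(i) If $x$ is log-concave and Condition 1 holds, then $\Lambda\le C_1R^{\alpha_K}$.*

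*(ii) For $x\sim N(0,I_p)$ with $p\ge K-1$, there is a response satisfying Condition 1, with all class probabilities equal to $1/K$, for which $\Lambda\ge c_*R^{\alpha_K}$.*

The proof gives the same bounds if $\bar B$ is replaced by $E\operatorname{cov}(r\mid x)$, the analogue of the fixed-design definition in [7].

Theorem 1 also limits extensions of [4]. For two classes and large $n$, that paper bounds the excess risk of the maximum likelihood estimator by a multiple of $(\log R)^4\{p+R\log(1/\delta)\}/n$ with probability $1-\delta$, when $R\ge e$. In our example, $p-m$ covariates are independent noise. For fixed $p$, classical asymptotics [16] then show that $2n\{L(\widehat\beta)-L(\beta_0)\}$ has a limit that stochastically dominates $\Lambda\chi^2_{p-m}$. Thus for $K\ge3$ the coefficient of $p/n$ must grow as a power of $R$.

### 3.3 Model selection consistency

**Theorem 2.** *Assume Conditions 1–3, and fix $\zeta>0$.*

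*(i) If $\limsup\Lambda\le\lambda<\zeta$ and*

$$\liminf\frac{n\Delta}{\log p}>\frac{d_0\zeta^2}{\zeta-\lambda},$$

*then $P(\widehat{\mathfrak M}_\zeta=\mathfrak M_0)\to1$.*

*(ii) Suppose that the law of $(x_{\mathfrak M_0},Y)$ is fixed and that the other covariates are independent of this pair. If $\zeta<\Lambda$, then $P(\widehat{\mathfrak M}_\zeta=\mathfrak M_0)\to0$.*

The role of the largest eigenvalue is expected from [10, 9], and the proof follows the localization and union bound scheme of [5, 2]. We need this explicit form because its thresholds contain no hidden dependence on $R$.

### 3.4 Optimality among all selection methods

Let $\mathcal P_n(\tau)$ be the set of laws that satisfy Conditions 1 and 2 and have $\Delta\ge\tau(\log p)/n$.

**Theorem 3.** *Let $K\ge3$ and $d_0\ge K$, and assume Condition 3. There are $c,R_0>0$, depending only on $K$, such that the following hold for each fixed $R\ge R_0$.*

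*(i) If $\zeta=2C_1R^{\alpha_K}$ and $\tau>4d_0C_1R^{\alpha_K}$, then*

$$\inf_{P\in\mathcal P_n(\tau)}P(\widehat{\mathfrak M}_\zeta=\mathfrak M_0)\to1.$$

*(ii) If $\zeta\le cR^{\alpha_K}$, then $P(\widehat{\mathfrak M}_\zeta=\mathfrak M_0)\to0$ for some laws satisfying Conditions 1 and 2 whose gap $\Delta>0$ does not depend on $n$.*

*(iii) If $\tau\le cR^{\alpha_K}$, then, with the supremum taken over all selection methods,*

$$\sup_{\widehat{\mathfrak M}}\ \inf_{P\in\mathcal P_n(\tau)}P(\widehat{\mathfrak M}=\mathfrak M_0)\to0.$$

For correctly specified models, Theorem 2 with $\lambda=1$ and $\zeta=2$ shows that any $\tau>4d_0$ suffices, whatever the value of $R$. The factor $R^{\alpha_K}$ is therefore due to misspecification alone.

## 4 Least favorable examples

### 4.1 Balanced classes

Let $m\ge2$ and $R\ge R_0=2\cdot8^{2^m-1}$. Define

$$N=(R/2)^{1/(2^m-1)},\qquad t_k=N^{2^k-1},\qquad \varepsilon_k=t_{k-1}/t_k .$$

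Then $t_0=1$, $t_m=R/2$ and $\varepsilon_1\le1/8$. The two relations that drive the construction are

$$\varepsilon_{k+1}=\varepsilon_k^2,\qquad t_{m-1}=t_m^{\alpha_K}. \tag{3}$$

Let $x\sim N(0,I_p)$. For $1\le k\le m$, put $u_k=x_k-c_k$ and $\theta_k=t_ku_k$. We show in Appendix A.1 that the shifts can be chosen so that $E\mu_k=1/K$ for every $k$, with $|c_k|$ bounded in terms of $K$. Hence the density $\varphi$ of $u$ is at least some $\varphi_0(K)>0$ on $[-12,12]^m$.

A *box of level $k$* has half-width $\varepsilon_k$ in coordinate $k$ and half-width 1 in the other coordinates. For $k\ge2$ we use three such boxes. Their centers equal $-2$ in every coordinate not shown in Table 1.

**Table 1:** The boxes of level $k\ge2$.

| Box | Center in coordinate $k-1$ | Center in coordinate $k$ | Class with the largest logit |
|---|---|---|---|
| $Q_k^+$ | $9$ | $6\varepsilon_k$ | $k-1$ |
| $Q_k$ | $-1$ | $2\varepsilon_k$ | $k$ |
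| $Q_k^-$ | $-11$ | $-2\varepsilon_k$ | $0$ |

The last column follows from $\theta_k=t_{k-1}u_k/\varepsilon_k$. The center of $Q_k$ is the midpoint of the other two centers. At level 1 we use a single box $Q_1$, centered at $(0,-2,\dots,-2)$.

Set $\eta=\min\{1/(28m),\ \varphi_0/(6eK)\}$. For $1\le k<m$, let $g_k$ be the affine function such that

$$\int_{Q_k}g_k(u)\,(1,u)\,du=\eta^{k+1}\int_{Q^+_{k+1}}(1,u)\,du. \tag{4}$$

With $e_0,\dots,e_m$ the standard basis of $\mathbb R^K$, define

$$q=\mu+\frac1\varphi\left\{\sum_{k=2}^m\eta^k\Big[1_{Q_k^+}(e_k-e_{k-1})+\big(1_{Q_k^-}-2\cdot1_{Q_k}\big)(e_k-e_0)\Big]+\sum_{k=1}^{m-1}g_k1_{Q_k}(e_k-e_0)\right\}. \tag{5}$$

**Proposition 1.** *The vector $q$ is a probability vector. Under the law $P^0$ defined by $P^0(Y=k\mid x)=q_k(u)$, every class has probability $1/K$, the best working model has the logits $\theta$ above, and the signal strength is at most $R/\sqrt2$. With $\kappa=\eta^m\mathrm{vol}(Q_m)$,*

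$$\Lambda\ge\frac{E\,q_m(1-q_m)}{E\,\mu_m(1-\mu_m)}\ge\frac{2\kappa t_m}K,\qquad \kappa t_m=(2\eta)^m(R/2)^{\alpha_K}. \tag{6}$$

### 4.2 A rare class

The lower bound on the class probabilities cannot be dropped from Theorem 1.

**Proposition 2.** *Let $K=3$ and $x\sim N(0,I_2)$. For all large $R$ there is a response with signal strength at most $R$ and $\Lambda\ge cR/\log R$, where $c>0$ is an absolute constant.*

## 5 Discussions

Under our conditions, a factor $\zeta$ that does not depend on the signal strength protects HGBIC$_{p,\zeta}$ against misspecification if and only if $K=2$. For $K\ge3$, the criterion is rate optimal when $\zeta$ is a sufficiently large multiple of $R^{\alpha_K}$. The correction $\operatorname{tr}\widehat H-\log|\widehat H|$ cannot replace this factor. It stays bounded when one noise covariate is added, while the best such covariate lowers the deviance by about $2\Lambda\log p$.

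These results mark a limit on extensions of [7] and do not contradict its theorems. Those theorems concern scalar natural parameters and require the average bias of the fitted means to vanish.

We have determined orders, not constants, and the constants in the examples are small. Both $K$ and $R$ are fixed as $n$ grows. The dependence on a growing $K$, and the sample size at which the worst case first appears, remain open.

## A Proofs of main results

Write $\sigma(s)=1/(1+e^{-s})$. Parameter matrices are identified with vectors and carry the Frobenius norm.

### A.1 Proofs of Propositions 1 and 2

**Part I: the shifts.** Consider the function

$$a\mapsto E\log\Big(1+\sum_{k=1}^me^{a_k+t_kx_k}\Big)-\frac1K\sum_{k=1}^ma_k .$$

By Jensen's inequality it is at least $\max(0,a_1,\dots,a_m)-K^{-1}\sum_ka_k$, so it is coercive. At its minimizer, $E\mu_k=1/K$ for every $k$. Put $c_k=-a_k/t_k$. If $c_k>0$, then $\mu_k\le\sigma(\theta_k)$ and $t_k\ge1$ give

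$$1/K\le P(x_k>c_k/2)+e^{-c_k/2}.$$

This bounds $c_k$ from above in terms of $K$. The inequality $\mu_0\le\sigma(-\theta_k)$ bounds it from below in the same way.

**Part II: validity of $q$.** Boxes of the same level are disjoint. If $l<k$, then $|u_k|\le7\varepsilon_k<1$ on the boxes of level $k$, whereas $u_k\le-1$ on those of level $l$. Hence all the boxes are disjoint. They lie in $[-12,12]^m$.

Let $o$ and $o^+$ be the centers of $Q_k$ and $Q_{k+1}^+$, and let $h_l$ be the half-widths of $Q_k$. By (3), the volume of $Q_{k+1}^+$ is $\varepsilon_k$ times that of $Q_k$. Thus the solution of (4) is

$$g_k(u)=\eta^{k+1}\varepsilon_k\Big\{1+3\sum_{l=1}^m\frac{(o_l^+-o_l)(u_l-o_l)}{h_l^2}\Big\}. \tag{7}$$

Since $|o_l^+-o_l|\le9$ and $h_l\ge\varepsilon_k$, we have $|g_k|\le28m\eta^{k+1}\le\eta^k$ on $Q_k$.

Consequently, on each box of level $k\ge2$, formula (5) moves probability only out of the class with the largest logit. That class has fitted probability at least $1/K$. On $Q_1$, probability moves between classes 0 and 1, which both have fitted probability at least $1/(eK)$. The amount moved never exceeds $3\eta/\varphi_0\le1/(2eK)$. Hence $q$ is a probability vector, and

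$$q_0\ge\frac{2\eta^m}{\varphi},\qquad q_m\ge\frac1{2K}\ge\frac{2\eta^m}\varphi\qquad\text{on }Q_m. \tag{8}$$

**Part III: the score equations.** By the midpoint property, $1_{Q_k^+}+1_{Q_k^-}-2\cdot1_{Q_k}$ has zero Lebesgue integral against $(1,u)$. By (4), so does $g_k1_{Q_k}-\eta^{k+1}1_{Q^+_{k+1}}$. For each $k\ge1$, the function $\varphi(q_k-\mu_k)$ is a linear combination of these. The other covariates are centered and independent of $(u,Y)$. Thus (1) holds for $k\ge1$, and for $k=0$ by summation.

Strict convexity of $L$ now identifies the best working model, and $P^0(Y=k)=E\mu_k=1/K$. The signal strength is at most $\sqrt2\,t_m=R/\sqrt2$.

**Part IV: the contrast.** Since $\int\sigma'=1$ and the normal density is below $1/2$,

$$\sup_sE\,\sigma'(t_mx_m+s)\le1/(2t_m). \tag{9}$$

We have $\mu_m=\sigma(\theta_m-\log\sum_{k<m}e^{\theta_k})$. Conditioning on $x_1,\dots,x_{m-1}$ therefore gives $\bar A_{mm}\le1/(2t_m)$. By (8),

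$$\bar B_{mm}\ge E\,q_m(1-q_m)\ge\int_{Q_m}q_mq_0\,\varphi\,du\ge\kappa/K.$$

Finally, $\kappa t_m=(2\eta)^m\varepsilon_mt_m=(2\eta)^mt_{m-1}$. With (3), this proves Proposition 1.

**Part V: the rare class.** Put $t=R/2$, $a=2\sqrt{\log t}$, $u=(x_1,x_2-a)$ and $\theta_k=tu_k$. Take the level 2 boxes of Table 1 with $\varepsilon_2=1$, and shrink them by the factor $a$ about $u=0$. The last column of the table remains valid, and $\varphi\ge ct^{-2}$ on these boxes.

Let $Q_1=\{|x_1|\le1/t,\ |x_2|\le1\}$. There, $\varphi$, $\mu_0$ and $\mu_1$ are bounded below by an absolute constant. Use (5) with $\eta^2$ replaced by $\eta t^{-2}$ and

$$g_1=\eta t^{-1}a^{-2}\{1+27t^2x_1/a+3(a+6/a)x_2\}.$$

As in (7), this function matches the moments of $\eta t^{-2}1_{Q_2^+}$. For large $t$ it satisfies $|g_1|\le\eta$ on $Q_1$. So for a small absolute constant $\eta$, the vector $q$ is valid, (1) holds, and $\bar B_{22}\ge ct^{-2}a^{-2}$.

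The normal density satisfies $\phi(a+h)\le t^{-2}e^{-ah}$ for all $h$, and $\log(1+e^{\theta_1})\ge0$. Therefore, once $a/t\le1/2$,

$$\bar A_{22}\le t^{-3}\int\sigma'(s)e^{a|s|/t}\,ds\le Ct^{-3}.$$

Hence $\Lambda\ge ct/a^2$, which proves Proposition 2. ∎

### A.2 Proof of Theorem 1

For $K\ge3$ and $R\ge R_0$, part (ii) is Proposition 1. In the remaining cases $R^{\alpha_K}$ is bounded in terms of $K$, and a uniform response independent of $x$ has $\Lambda=1$.

For part (i), draw $Y'$ from $\mu$, conditionally independently of $Y$ given $x$. Write $d_{jk}=\mathrm{sd}(\theta_j-\theta_k)$. For $v\in\mathbb R^m$, put $v_0=0$. Jensen's inequality and Lemmas 1 and 2 give

$$v^T\bar Bv\le E(v_Y-v_{Y'})^2=\sum_{j\ne k}P(Y=j,Y'=k)(v_j-v_k)^2\le C\sum_{j\ne k}(1+d_{jk})^{\alpha_K}\,v^T\bar Av .$$

Here $C$ depends only on $K$ and $\gamma$. Since $d_{jk}\le R$, the result follows. ∎

### A.3 Proof of Theorem 2

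**Part I: expansion of the likelihood.** Put

$$S=n^{-1/2}A^{-1/2}\nabla\ell_n(\beta_0),\qquad y=\sqrt n\,A^{1/2}(\beta-\beta_0).$$

For $T\supset\mathfrak M_0$, let $\Pi_T$ be the projection onto the range of $y$ as $\beta$ varies in model $T$. Choose $\rho_n\to0$ with $n\rho_n^2/(D\log p)\to\infty$. By Lemma 3 and Taylor's formula,

$$2\{\ell_n(\beta)-\ell_n(\beta_0)\}=2S^Ty-\{1+o_P(1)\}\|y\|^2, \tag{10}$$

$$2n\{L(\beta)-L(\beta_0)\}=\{1+o(1)\}\|y\|^2. \tag{11}$$

Both hold uniformly over $|T\setminus\mathfrak M_0|\le D$ and over $\beta$ in model $T$ with $\|y\|\le\sqrt n\rho_n$.

By Lemma 4, with probability tending to one, (10) is at most $-n\rho_n^2/2$ on the boundaries of all these balls. Concavity extends this bound to their exteriors. In particular, each $\widehat\beta_T$ exists and lies in its ball.

Let $\Psi(T)=\operatorname{tr}\widehat H_T-\log|\widehat H_T|$. Lemma 3 gives $\Psi(T)=O_P(1)$ uniformly over $T\supset\mathfrak M_0$ with $|T|\le d_0+1$. Also, $\Psi\ge0$ for every model for which it is defined.

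**Part II: consistency.** For a candidate $\mathfrak M\ne\mathfrak M_0$, put $T=\mathfrak M\cup\mathfrak M_0$ and $k=|\mathfrak M\setminus\mathfrak M_0|$. Let $W$ be the supremum of $2\{\ell_n(\beta)-\ell_n(\beta_0)\}$ over model $\mathfrak M$. Since $\ell_n(\widehat\beta_{\mathfrak M_0})\ge\ell_n(\beta_0)$,

$$\mathrm{HGBIC}_{p,\zeta}(\mathfrak M)-\mathrm{HGBIC}_{p,\zeta}(\mathfrak M_0)\ge2\zeta(|\mathfrak M|-|\mathfrak M_0|)\log p^*-W-O_P(1). \tag{12}$$

Fix a small $\epsilon>0$. The bounds below hold for all candidates simultaneously, with probability tending to one.

If $\mathfrak M\supset\mathfrak M_0$, then $k\ge1$. Equation (10) and Lemma 4 give $W\le(2\lambda+3\epsilon)k\log p$, so (12) is positive.

Otherwise, choose $\omega\in(\lambda/\zeta,1)$ with $(1-\omega)\liminf n\Delta/\log p>\zeta d_0$. The hypothesis allows this choice. Parameters outside the ball contribute at most $-n\rho_n^2/2$ to $W$, and $n\rho_n^2/\log p\to\infty$. Inside the ball, (11) gives $\|y\|^2\ge\{2-o(1)\}n\Delta$. Using $2S^Ty\le\|\Pi_TS\|^2/\omega+\omega\|y\|^2$, we bound (10) by

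$$\omega^{-1}\{(2\lambda+\epsilon)k+\epsilon\}\log p-\{2(1-\omega)-\epsilon\}n\Delta .$$

Since $|\mathfrak M|-|\mathfrak M_0|\ge k-d_0$ and $\log p^*\sim\log p$, the right side of (12) is again positive. This proves (i).

**Part III: inconsistency.** Under the assumptions of (ii), each $j\notin\mathfrak M_0$ has its own diagonal block $\bar A$ in $A$. The corresponding block of $S$ is

$$S_j=(n\bar A)^{-1/2}\sum_ir_ix_{ij}.$$

Given the responses and the active covariates, the $S_j$ are independent centered Gaussian vectors. Their common covariance converges in probability to $\bar A^{-1/2}\bar B\bar A^{-1/2}$. Hence $\max_j\|S_j\|^2\ge\{2\Lambda-o_P(1)\}\log p$, and this maximum is $O_P(\log p)$.

In (10), let $y$ equal $S_j$ in the maximizing block and zero elsewhere. This gives

$$2\{\ell_n(\widehat\beta_{\mathfrak M_0\cup\{j\}})-\ell_n(\beta_0)\}\ge\{2\Lambda-o_P(1)\}\log p.$$

The same quantity for $\mathfrak M_0$ is $o_P(\log p)$ by Lemma 4. The two penalties differ by $\{2\zeta+o_P(1)\}\log p$. Since $\zeta<\Lambda$, the larger model is preferred with probability tending to one. ∎

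### A.4 Proof of Theorem 3

For (i), apply Theorem 2(i) with $\lambda=C_1R^{\alpha_K}$ along an arbitrary sequence of laws in $\mathcal P_n(\tau)$. For (ii), apply Theorem 2(ii) to $P^0$. By Jensen's inequality, independent centered covariates cannot lower $L$ in any model, so the gap of $P^0$ does not depend on $p$. It remains to prove (iii).

**Part I: the alternatives.** Put $\delta^2=(\log p)/(2n\kappa)$, which tends to zero. For $j>m$, let $P^j$ have conditional class probabilities

$$q+\delta\,\mathrm{sign}(x_j)\,\frac{\eta^m}{\varphi}\,1_{Q_m}\,(e_m-e_0).$$

By (8), these are valid when $\delta\le1$, and

$$\chi^2(P^j\,\|\,P^0)=\int_{Q_m}\frac{\delta^2\eta^{2m}}{\varphi}\Big(\frac1{q_0}+\frac1{q_m}\Big)du\le\delta^2\kappa . \tag{13}$$

Every class still has probability $1/K$.

**Part II: their oracle models.** Let $L^j$ be the risk under $P^j$, and let $\beta^0$ minimize $L^0$. Direct computation gives

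$$L^j(\beta)=L^0(\beta)-\delta'\beta_{mj},\qquad \delta'=\delta\kappa\sqrt{2/\pi}.$$

By Lemma 3(ii), for large $n$,

$$L^j(\beta)>L^0(\beta^0)=L^j(\beta^0)\quad\text{whenever }\|\beta-\beta^0\|>C\delta', \tag{14}$$

where $C$ does not depend on $n$. So $L^j$ has a unique minimizer within $C\delta'$ of $\beta^0$, and its signal strength is eventually at most $R$. Uniqueness and the symmetry $x_l\mapsto-x_l$ force the covariate columns outside $\mathfrak M^j=\{1,\dots,m,j\}$ to vanish.

Now vary only $\beta_{mj}$, starting from $\beta^0$. By (9), the second derivative of $L^j$ is at most $1/(2t_m)$ on this whole line. Taking $\beta_{mj}=2\delta't_m$ yields

$$\min L^j\le L^0(\beta^0)-\delta'^2t_m.$$

On the other hand, $L^j(\beta)\ge L^0(\beta^0)$ if any column indexed by $\mathfrak M^j$ vanishes. For column $j$, this holds because then $L^j(\beta)=L^0(\beta)$. For a column $l\le m$, it follows from (14), because $\|\beta-\beta^0\|\ge t_l\ge1$. Thus the oracle model is $\mathfrak M^j$, and

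$$\Delta\ge\delta'^2t_m=\frac{\kappa t_m}{\pi}\cdot\frac{\log p}n.$$

By (6), $P^j\in\mathcal P_n(cR^{\alpha_K})$ for some $c=c(K)>0$.

**Part III: the testing bound.** By (13), the likelihood ratio of $n$ observations has second moment at most $e^{n\delta^2\kappa}=p^{1/2}$ under $P^0$. For any method, the events $\{\widehat{\mathfrak M}=\mathfrak M^j\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give

$$\frac1{p-m}\sum_{j>m}P^j(\widehat{\mathfrak M}=\mathfrak M^j)\le\frac{p^{1/4}}{p-m}\sum_{j>m}P^0(\widehat{\mathfrak M}=\mathfrak M^j)^{1/2}\le\frac{p^{1/4}}{\sqrt{p-m}}\to0 .$$

This completes the proof. ∎

## B Technical lemmas

In Lemmas 1 and 2, $x$ is log-concave, Condition 1 holds, and constants depend only on $K$ and $\gamma$. Write $\theta_k=a_k+w_k^T\xi$, where $\xi\in\mathbb R^m$ is log-concave with mean zero and identity covariance. If $\theta$ is degenerate, we append independent normal coordinates to obtain such a $\xi$. Then $d_{jk}=\|w_j-w_k\|$.

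We use the known fact [11] that every log-concave density $f$ on $\mathbb R^m$ with mean zero and identity covariance satisfies

$$f(\xi)\le Ce^{-c\|\xi\|}, \tag{15}$$

with constants depending only on $m$.

### B.1 Lemma 1 and its proof

**Lemma 1.** *For all classes $j,k$ and all $v\in\mathbb R^m$, with $v_0=0$,*

$$|a_j-a_k|\le C(1+d_{jk}),\qquad (v_j-v_k)^2\le C(1+d_{jk})\,v^T\bar Av.$$

*Proof.* Let $f$ be the density of $\xi$. Choose constants $\rho,f_0>0$ such that the convex set $\Omega=\{\|\xi\|\le\rho,\ f\ge f_0\}$ has probability at least $1-\gamma/4$.

By (1), $E\mu_k\ge\gamma$. Hence $\Omega_k=\Omega\cap\{\mu_k\ge\gamma/2\}$ has probability at least $\gamma/4$. This set is convex, because $\log\mu_k$ is concave. Its diameter is bounded, and its volume is bounded below by (15). It therefore contains a ball with some center $\xi_k$ and a constant radius $2r_0$.

We have $\theta_j-\theta_k\ge\log(\gamma/2)$ at $\xi_j$, and $\theta_j-\theta_k\le\log(2/\gamma)$ at $\xi_k$. This proves the first inequality.

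Write $\bar w=\sum_l\mu_lw_l$, $\bar v=\sum_l\mu_lv_l$ and $V=\sum_l\mu_l(v_l-\bar v)^2$, all as functions of $\xi$. Then $EV=v^T\bar Av$. The concave function $\log\mu_k$ takes values in $[\log(\gamma/2),0]$ on $\Omega_k$, and its gradient is $w_k-\bar w$. Hence

$$\|\bar w(\xi_k+h)-w_k\|\le C\qquad\text{for }\|h\|\le r_0. \tag{16}$$

Put $b=\xi_k-\xi_j$ and $\xi(s)=\xi_j+h+sb$ for $0\le s\le1$. Along this segment,

$$\frac{d\bar v}{ds}=\operatorname{cov}_\mu(v_l,b^Tw_l),\qquad\frac{d(b^T\bar w)}{ds}=\operatorname{var}_\mu(b^Tw_l),$$

where the index $l$ has law $\mu$. The Cauchy–Schwarz inequality and (16) give

$$\begin{aligned}\{\bar v(\xi(1))-\bar v(\xi(0))\}^2&\le b^T\{\bar w(\xi(1))-\bar w(\xi(0))\}\int_0^1V(\xi(s))\,ds\\&\le C(1+d_{jk})\int_0^1V(\xi(s))\,ds.\end{aligned}$$

Also, $\{v_j-\bar v(\xi(0))\}^2\le(2/\gamma)V(\xi(0))$, and likewise for $v_k$ at $\xi(1)$.

Average these three bounds over $h$ uniform in the ball of radius $r_0$. For each $s$, the point $\xi(s)$ is then uniform on a ball of radius $r_0$ inside $\Omega$, where $f\ge f_0$. So the average of $V(\xi(s))$ is at most $C\,EV$, and the second inequality follows. ∎

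### B.2 Lemma 2 and its proof

For two classes, the next lemma expresses the rigidity of a halfspace given its first moments. That idea goes back to Chow [6], and the score equation is used to control label errors in [4]. With more classes we must first merge those that are close at a suitable scale. The resulting repeated squaring is analogous to that in Sturm's error bounds [15].

**Lemma 2.** *With $Y'$ as in Appendix A.2 and $j\ne k$,*

$$P(Y=j,Y'=k)\le C(1+d_{jk})^{\alpha_K-1}.$$

*Proof.* We may assume that $d=d_{jk}>K$. Put

$$b=(d/K)^{-1/(2^m-1)},\qquad\tau_i=b^{-(2^i-1)}\quad(0\le i\le m).$$

Then $\tau_0=1$, $\tau_m=d/K$ and $\tau_i^2/\tau_{i+1}=b$.

*Step 1: choice of scale.* Let $G_i$ be the graph that joins classes $l,l'$ when $d_{ll'}\le\tau_i$. Since $m\tau_m<d$, the classes $j$ and $k$ lie in different components of every $G_i$. Thus each of the $K$ nested graphs $G_0,\dots,G_m$ has between 2 and $K$ components. Two consecutive graphs $G_i$ and $G_{i+1}$ must therefore have the same components. These components have diameter at most $m\tau_i$, and classes in different components are more than $\tau_{i+1}$ apart.

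Choose one representative in each component, with $j$ and $k$ among them. Let $l^*$ be the representative of class $l$, and define

$$Z_l=\max_h\theta_{h^*}-\theta_{l^*}\ge0 .$$

By (1), $\sum_lE[(1\{Y=l\}-\mu_l)\theta_{l^*}]=0$. Hence

$$EZ_Y=EZ_{Y'}. \tag{17}$$

*Step 2: prove $EZ_{Y'}\le Cb$.* Let $U$ be an affine function of $\xi$ whose gradient has norm $s>0$. For $t>0$ and integers $\nu\ge1$, the bound (15) gives

$$P(|U|\le t,\ \nu-1\le\|\xi\|<\nu)\le Ce^{-c\nu}\nu^{m-1}t/s. \tag{18}$$

In particular, $U$ has a density bounded by $C/s$.

Fix a class $l$ and a representative $h\ne l^*$. Put $U=\theta_h-\theta_{l^*}$ and $U'=\theta_l-\theta_{l^*}$. Then $s>\tau_{i+1}$, and Lemma 1 gives $|U'|\le C\tau_i(1+\|\xi\|)$. We also have $\mu_l\le\min(1,e^{U'-U})$. Splitting according to whether $U'\le U/2$ yields

$$E[\mu_lU_+]\le E[U_+e^{-U/2}]+E\big[U\,1\{0<U<2C\tau_i(1+\|\xi\|)\}\big].$$

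The first term is at most $C/\tau_{i+1}$. By (18), the second is at most

$$C\sum_{\nu\ge1}e^{-c\nu}\nu^{m+1}\,\tau_i^2/\tau_{i+1}.$$

Both are $O(b)$. Summing over $l$ and $h$ proves the claim.

*Step 3: conclusion.* On the event $\{Y=j,Y'=k\}$ we have $|\theta_j-\theta_k|\le Z_Y+Z_{Y'}$. For any $t>0$, the density bound, (17) and Markov's inequality give

$$P(Y=j,Y'=k)\le Ct/d+Cb/t.$$

Take $t=\sqrt{bd}$. The right side becomes $C\sqrt{b/d}$, which is at most $Cd^{\alpha_K-1}$. ∎

### B.3 Lemma 3 and its proof

From here on Conditions 1–3 hold. Constants may also depend on $R$ and $d_0$, but not on $n$ or $p$.

**Lemma 3.** *(i) The eigenvalues of $A$ and $B$ lie in an interval $[c,C]$ with $c>0$.*

*(ii) With $h=\|\beta-\beta_0\|$, we have $\|\nabla^2L(\beta)-A\|_{\rm op}\le Ch$ and $L(\beta)-L(\beta_0)\ge c\min(h^2,h)$.*

*(iii) Let $h_n\to0$. The sample versions at $\beta$ of the $T$-blocks of $A$ and $B$ differ from those blocks by $o_P(1)$ in operator norm. This holds uniformly over $T\supset\mathfrak M_0$ with $|T|\le D+d_0$, and over $\beta$ in model $T$ with $\|\beta-\beta_0\|\le h_n$.*

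*Proof.* For $\|U\|=1$ we have $E\|Uz\|^2=1$ and $E\|Uz\|^4\le3$. The upper bounds in (i) follow because $r$ and $\Sigma(\theta)$ are bounded.

By Lemma 1, $\theta$ has bounded mean and variance. Hence $\Sigma(\theta)\succeq cI$ outside an event of probability at most $1/12$. That event contributes at most $1/2$ to $E\|Uz\|^2$, so $A\succeq(c/2)I$.

Suppose that $B$ had no uniform lower bound. Then $E(r^TUz)^2\to0$ along some sequence of laws and unit matrices $U$. Pass to a weak limit $(\theta,V,Y)$ of $(\beta_0z,Uz,Y)$, and set $V_0=0$. The pair $(\theta,V)$ is Gaussian, $E\|V\|^2=1$, and $V_Y=\sum_l\mu_lV_l$ almost surely. For each $k$, the variable $V_k-\sum_l\mu_lV_l$ is a real-analytic function of a standard Gaussian vector. It vanishes with probability at least $\gamma$, and hence identically. Thus $V_k=V_0=0$ for every $k$, a contradiction.

The first bound in (ii) follows from Hölder's inequality, since $\Sigma$ is Lipschitz. The second follows from the first, part (i) and convexity.

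For (iii), each quadratic form is an average of terms $(Uz_i)^T\psi(Y_i,\beta z_i)Uz_i$, where $\psi$ is bounded and Lipschitz in its second argument. These terms have bounded sub-exponential norms. By Bernstein's inequality, a deviation of a fixed size $\epsilon$ from the mean has probability at most $2e^{-c_\epsilon n}$.

Take $(np)^{-4}$-nets for $\beta$ and for unit $U$ in each model. There are $e^{O(D\log p)}=e^{o(n)}$ pairs in total, so the union bound applies. The event $\max_i\|z_i\|\le np$ has probability tending to one. On this event, passing to the nets changes each average by $O(1/(np))$. The expectations are Lipschitz in $(\beta,U)$ by Hölder's inequality. This controls their discretization and also allows us to replace $\beta$ by $\beta_0$ in them. ∎

### B.4 Lemma 4 and its proof

**Lemma 4.** *Let $\limsup\Lambda\le\lambda$ and $\epsilon>0$, and define $S$ and $\Pi_T$ as in Appendix A.3. With probability tending to one, every $T\supset\mathfrak M_0$ with $k=|T\setminus\mathfrak M_0|\le D$ satisfies*

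$$\|\Pi_TS\|^2\le\{(2\lambda+\epsilon)k+\epsilon\}\log p.$$

*Proof.* The matrix $G=rr^T-\Lambda\Sigma(\theta)$ is bounded, and $EG\preceq0$. Hence

$$B\preceq\Lambda A+F,\qquad F=E[G\otimes(zz^T-I)].$$

The variables $x_j$, $x_ix_j$ for $i<j$, and $(x_j^2-1)/\sqrt2$ are orthonormal. Bessel's inequality therefore gives $\|F\|^2\le2E\|G\|^2\le C$ in Frobenius norm.

Fix $\delta\in(0,1)$. By Lemma 3(i), for large $n$ at most $C/\delta^2$ eigenvalues of $\operatorname{cov}(S)=A^{-1/2}BA^{-1/2}$ exceed $\lambda+\delta$, and all its eigenvalues are bounded. Write $S=S'+S''$, where $S'$ is the projection onto the eigenspaces of these large eigenvalues. Then $\|S'\|=O_P(1)$.

For a unit vector $v$, the variable $\sqrt n\,v^TS''$ is a sum of $n$ independent centered terms. Each has variance at most $\lambda+\delta$ and bounded sub-exponential norm. Bernstein's inequality [3, Theorem 2.10] gives

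$$P\big\{|v^TS''|>\sqrt{2(\lambda+\delta)t}+C_\delta t/\sqrt n\big\}\le2e^{-t}.$$

Take $t=(1+\delta)(k+\delta)\log p$, which is $o(n)$. There are at most $p^k$ sets $T$ with a given $k$. For each of them, the unit sphere in the range of $\Pi_T$ has a $\delta$-net with at most $(3/\delta)^{m(k+d_0+1)}$ points. The sum of the failure probabilities over all nets and all $k\ge0$ tends to zero. Thus, with probability tending to one and uniformly in $T$,

$$\|\Pi_TS''\|\le\frac{1+o(1)}{1-\delta}\sqrt{2(\lambda+\delta)t}.$$

Adding $\|S'\|$ and taking $\delta$ small proves the lemma. ∎
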